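# A sharp threshold for learning linear corrections between sites from unpaired high-dimensional data with weak random stratum effects

Claude

*Autonomous unpublished manuscript*

**Two sites measure the same $p$ features on different subjects, through instruments that differ by an unknown invertible linear map. We determine when this map can be learned as $p\to\infty$. In our model, subjects fall into a fixed number of observed strata, whose covariance matrices are weak Gaussian random perturbations of a common baseline, with known perturbation law. The answer depends on one number $\kappa$, the sum of squared canonical correlations between the stratum contrasts of the two sites. If $\kappa<1$ and the data are Gaussian, no estimator is correlated with the correction for all instruments. If $\kappa>1$, one eigenvector computation achieves positive correlation for all instruments, for sub-Gaussian data satisfying a variance bound on quadratic forms. The statistical and computational thresholds therefore coincide. For $d\ge3$ independently perturbed strata of equal size and perturbation size $\delta=o(1/\log p)$, the critical sample size per stratum and site is $p/[\delta^2(\sqrt{d-1}-1)]$. Above the threshold, the corresponding eigenvalue consistently distinguishes sites that share their stratum effects from sites with independent ones.**

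multisite analysis | harmonization | phase transition | spectral method | free probability

Pooling studies requires a common measurement scale, and often no subject has been measured at both sites. Zhou, Singh, Johnson, and Wahba (1) proposed grouping subjects by covariates such as age and diagnosis, and then fitting a transformation, for example $x\mapsto Wx$, that matches the sites. They gave an identifiability condition, a consistent estimator, and a test, all in fixed dimension. They asked whether a poor correction reflects too few samples, and they listed efficient computation and high-dimensional data as further directions.

In high dimension the difficulty is a rotation. Matching overall covariances (2) leaves an orthogonal matrix undetermined, and this matrix has to be inferred from the way the strata differ. Existing procedures search for it by nonconvex optimization (3). The closest theory concerns uniqueness of a map when several distributions are known exactly (4, 5), or first-order precision for a fixed parametric family (6). Sharp high-dimensional thresholds are known for cyclic shifts (7) and for low-rank signals in two views (8). Procrustes matching (9) treats unknown rotations, but assumes that both datasets contain the same subjects in shuffled order. To our knowledge, no sharp threshold was known for a general linear map between independent samples.

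In this paper, within the random-effects model below, we (*i*) identify the threshold, allowing different stratum proportions at the two sites; (*ii*) attain it in polynomial time, without assuming Gaussian observations; (*iii*) derive a test of shared stratum effects; and (*iv*) bound the estimation error well above the threshold.

Several tools have antecedents. Our quadratic form is an analog of the Bethe Hessian (10), and its positivity is related to Lehner's norm formula (11). The suppression of crossing terms is the intrinsic freeness phenomenon (12, 13), and creation operators are used to bound matrix norms in refs. 14 and 15. Here the same randomness acts on both sides of a matrix, which produces a rank-one term that locates the correction. The lower bound uses the count of invariants behind the Hagedorn transition (16); invariants are applied to inference in ref. 17. Gaussian approximation of Wishart matrices goes back to refs. 18 and 19.

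> **Significance**
>
> A correction between laboratories can be determined by the population distributions and still be impossible to learn from the available samples. For high-dimensional linear instruments and weak random differences between strata, we give a formula that separates the two situations and a tractable method that works whenever the formula exceeds one.

## Problem Setting

There are two sites $u\in\{S,T\}$ and $d\ge2$ observed strata. Site $u$ recruits $n_u^z$ subjects from stratum $z$. A subject in that stratum has features

$$x=\mu_z+\Sigma_z^{1/2}\xi\in\mathbb R^p,\qquad \Sigma_z=\exp(\delta G_z),\tag{1}$$

and site $u$ records $W_ux+c_u$. The offsets $c_u$ and the invertible matrices $W_u$ are unknown and unrestricted. Any baseline covariance is absorbed into them. The target is the correction $W_SW_T^{-1}$.

**Stratum Effects.** A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/p$ above the diagonal and $2/p$ on it. We take $G_z=\sum_y(\Lambda^{1/2})_{zy}G'_y$, where $G'_1,\dots,G'_d$ are independent GOE matrices and $\Lambda$ is a fixed positive semidefinite $d\times d$ matrix. This is a log-normal covariance model (20). The size $\delta$ and the pattern $\Lambda$ are known, but the $G_z$ are not.

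**Assumptions.** The vectors $\xi$ are independent of one another and of the $G_z$. They have mean zero and covariance $I$, and their law may depend on the site and stratum. We let $p\to\infty$ with $d$, $\Lambda$, and a constant $K$ fixed.

- **(A1)** $\mathbb E\exp(\langle\xi,v\rangle^2/K)\le2$ for every unit vector $v$.
- **(A2)** $\operatorname{Var}(\xi^\top M\xi)\le K\|M\|_F^2$ for every matrix $M$.
- **(A3)** $\delta\log p\to0$, $\delta\ge p^{-K}$, $|\mu_z|^2\le Kp$, and $p/(n_u^z\delta^2)\to s_{uz}\in(0,\infty)$.

Conditions A1 and A2 hold, for example, when the coordinates of $\xi$ are independent and uniformly sub-Gaussian. Under A3, stratum effects and sampling noise have comparable size.

**Measure of Success.** For an estimate $\hat W$, put $R=W_S^{-1}\hat WW_T$ and define the overlap

$$\operatorname{ov}(\hat W)=\frac{|\operatorname{tr}R|}{\sqrt p\,\|R\|_F}\in[0,1],$$

with $\operatorname{ov}(0)=0$. This is the absolute correlation between $x$ and its corrected version $Rx$ for isotropic $x$. The absolute value is needed because covariances do not determine the global sign.

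## Identifiability Condition

Let $\Lambda_u=\Lambda+\operatorname{diag}(s_{u1},\dots,s_{ud})$. Call a vector in $\mathbb R^d$ a contrast if its entries sum to zero. Canonical correlation analysis gives contrasts $\alpha_j,\beta_j$ and numbers $\rho_j\in[0,1)$, for $j\le k=d-1$, such that

$$\alpha_j^\top\Lambda_S\alpha_l=\beta_j^\top\Lambda_T\beta_l=\mathbf 1_{j=l},\qquad \alpha_j^\top\Lambda\beta_l=\rho_j\mathbf 1_{j=l}.\tag{2}$$

If the rows of $\Gamma$ form a basis of the contrasts, define

$$\kappa=\sum_{j}\rho_j^2=\operatorname{tr}\big[(\Gamma\Lambda_S\Gamma^\top)^{-1}(\Gamma\Lambda\Gamma^\top)(\Gamma\Lambda_T\Gamma^\top)^{-1}(\Gamma\Lambda\Gamma^\top)\big].\tag{3}$$

**Theorem 1.** *Assume model 1 and A1–A3.*

*i) If $\kappa>1$, there is $c_0>0$, depending only on $\rho_1,\dots,\rho_k$, such that the output of Algorithm 1 satisfies $\mathbb P(\operatorname{ov}(\hat W)\ge c_0)\to1$, uniformly over the instruments.*

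*ii) If $\kappa<1$ and the $\xi$ are Gaussian, there are prior distributions on the instruments under which $\operatorname{ov}(\hat W)\to0$ in probability for every estimator. In particular, $\inf_{W_S,W_T}\mathbb P(\operatorname{ov}(\hat W)\ge\epsilon)\to0$ for every $\epsilon>0$.*

The proof is in *SI Appendix, S.4* and *S.7*. Part *ii* places no limit on computation. Thus $\kappa=1$ is the minimax threshold over the distributions allowed by A1 and A2, when $K$ is large enough to include the Gaussian.

## Algorithm and Test for the Correction

Let $\hat\Sigma_{uz}$ be the sample covariance of stratum $z$ at site $u$, and let $\bar\Sigma_u=d^{-1}\sum_z\hat\Sigma_{uz}$. Form the whitened contrasts

$$A_j=\frac1\delta\sum_z\alpha_{jz}\bar\Sigma_S^{-1/2}\hat\Sigma_{Sz}\bar\Sigma_S^{-1/2},\qquad B_j=\frac1\delta\sum_z\beta_{jz}\bar\Sigma_T^{-1/2}\hat\Sigma_{Tz}\bar\Sigma_T^{-1/2}.\tag{4}$$

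For $\kappa>1$, set $t_j=\rho_j/\sqrt\kappa<1$ and

$$Q(M)=\sum_j\frac{t_j^2\big(\|A_jM\|_F^2+\|MB_j\|_F^2\big)-t_j(1+t_j^2)\langle A_jM,MB_j\rangle}{1-t_j^2}.\tag{5}$$

**Algorithm 1. Spectral Correction.**

1. Compute $A_j$ and $B_j$ from Eq. 4.
2. Minimize $Q(M)$ over $p\times p$ matrices with $\|M\|_F=1$. Call the minimum $\hat\lambda$ and a minimizer $\hat M$.
3. Return $\hat W=\sqrt p\,\bar\Sigma_S^{1/2}\hat M\bar\Sigma_T^{-1/2}$ and $\hat\lambda$.

Step 2 is a symmetric eigenvalue problem of order $p^2$. The proof needs the minimum only up to a small constant, so the algorithm runs in polynomial time.

The same computation checks whether there is shared structure to align. Consider

- $H_0$: model 1 holds;
- $H_A$: site $T$ uses an independent copy of $(G_1,\dots,G_d)$.

**Theorem 2.** *Assume A1–A3.*

*i) If $\kappa>1$, there is $c>0$, computable from $\rho_1,\dots,\rho_k$, such that rejecting $H_0$ when $\hat\lambda>-c$ has both error probabilities tending to zero, uniformly over the instruments.*

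*ii) Suppose $\kappa<1$, the $\xi$ are Gaussian, and in addition all $\mu_z=0$ and $p\delta\to0$. Then no test has both error probabilities tending to zero uniformly over the instruments.*

Theorem 1 concerns positive correlation. With more samples the correction becomes accurate, and $\delta$ may stay fixed. Suppose $\Gamma\Lambda\Gamma^\top$ has rank at least two, and choose contrasts $\gamma_1,\gamma_2$ with $\gamma_j^\top\Lambda\gamma_l=\mathbf 1_{j=l}$. Run Algorithm 1 with $\alpha_j=\beta_j=\gamma_j$ and with $Q$ replaced by $\sum_{j=1}^2\|A_jM-MB_j\|_F^2$.

**Theorem 3.** *Assume model 1, A1, and this rank condition. There are $\delta_0,C>0$, depending only on $\Lambda,\gamma_1,\gamma_2,K$, such that if $0<\delta\le\delta_0$ and $n=\min_{u,z}n_u^z\ge Cp/\delta^2$, then with probability tending to one*

$$\min_\pm\frac1p\|W_S^{-1}\hat WW_T\pm I\|_F^2\le\frac{Cp}{n\delta^2}.$$

The proof in *SI Appendix, S.5* is a perturbation argument around a spectral gap of the kind known for quantum expanders (21).

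## Applications to Study Design

The following are consequences of Theorem 1, under its assumptions.

**Sample Size.** Let $\Lambda=I$ and let every cell have $n$ subjects. Then $\kappa=(d-1)/(1+s)^2$ with $s=\lim p/(n\delta^2)$. For $d\ge3$, the threshold is

$$n^*=\frac{p}{\delta^2(\sqrt{d-1}-1)}.$$

Here the estimator requires no tuning. Write $\tilde A_z=\bar\Sigma_S^{-1/2}\hat\Sigma_{Sz}\bar\Sigma_S^{-1/2}-I$, and define $\tilde B_z$ likewise. Then $Q$ is a positive multiple of

$$\sum_z\Big(\|\tilde A_zM\|_F^2+\|M\tilde B_z\|_F^2-\frac d{\sqrt{d-1}}\langle\tilde A_zM,M\tilde B_z\rangle\Big).$$

**Choice of Covariates.** If $\Gamma\Lambda\Gamma^\top$ has rank one, then $\kappa<1$ for all values of the $s_{uz}$. A case–control split alone therefore never suffices on the scale $n\asymp p/\delta^2$. Neither does any fixed number of age groups when the log-covariance is linear in age. A minimal set of covariates that removes confounding, as sought in ref. 1, can be too small for learning the correction.

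**Unequal Sites.** Take $d=3$, $\Lambda=I$, $s_{Sz}=0.1$, and $s_{Tz}=0.6$. Then $\kappa\approx1.14$. Reducing site $S$ to a single subsample with the cell sizes of site $T$ gives $\kappa\approx0.78$. Discarding subjects to balance the sites can thus make a solvable problem unsolvable.

## Discussion

The threshold has a simple interpretation. Traces of products of the $A_j$ do not depend on the unknown rotation. Products of length $\ell$ carry total squared correlation $\kappa^\ell$ with their counterparts at the other site, up to factors polynomial in $\ell$. This evidence is summable when $\kappa<1$ and grows exponentially when $\kappa>1$.

Several questions remain. We do not treat $\kappa=1$, and we do not find the sharp constant at fixed $\delta$. The lower bound for testing, unlike that for estimation, requires zero means and $n\gg p^3$. The model assumes dense random stratum effects and unrestricted linear instruments. Structural knowledge about the instruments, or informative higher moments, may permit smaller samples. No empirical evaluation is attempted here.

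## SI Appendix

Throughout, $\|\cdot\|$ is the operator norm for matrices and operators. "With high probability" means with probability tending to one.

### S.1. Preliminaries

We use three standard facts (22–24).

- **(F1)** A GOE matrix $G$ has $\|G\|\le3$ with high probability, and $\sup_p\mathbb Ee^{r\|G\|}<\infty$ for every $r$.
- **(F2)** Under A1, $\mathbb P(|\xi|^2>Cp)\le e^{-p}$. For $n\ge p$ independent copies, $\|n^{-1}\sum_i\xi_i\xi_i^\top-I\|\le C\sqrt{p/n}$ and $|\bar\xi|^2\le Cp/n$ with high probability.
- **(F3)** If $\nu V$ is standard Wishart with $\nu\ge2p$ degrees of freedom, then $\|V^{-1}\|$ and $\sqrt{\nu/p}\,\|V-I\|$ are bounded in each $L^r$ as $p\to\infty$.

**Equivariance.** Let a circle mark quantities computed from the true features. The matrix $O_u=\bar\Sigma_u^{-1/2}W_u(\bar\Sigma_u^\circ)^{1/2}$ is orthogonal, and $A_j=O_SA_j^\circ O_S^\top$, $B_j=O_TB_j^\circ O_T^\top$. Hence $\hat\lambda=\hat\lambda^\circ$, minimizers correspond through $\hat M=O_S\hat M^\circ O_T^\top$, and $W_S^{-1}\hat WW_T=\hat W^\circ$. For the positive results we may therefore take $W_u=I$ and $c_u=0$.

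### S.2. An Operator Identity

Given self-adjoint operators $a_j,b_j$ and numbers $t_j\in[0,1)$, $\rho_j\in[0,1]$, define

$$H=1-\sum_jt_j^2+\sum_j\frac{t_j^2(a_j^2+b_j^2)-t_j(1+t_j^2)a_jb_j}{1-t_j^2},\qquad\tau=\sum_jt_j\rho_j.\tag{6}$$

If $a_jM=A_jM$, $b_jM=MB_j$, and $\sum_jt_j^2=1$, then $\langle M,HM\rangle=Q(M)$.

**Lemma 1.** *Suppose $\Pi$ is self-adjoint and*

$$a_j=L_j+L_j^*,\qquad L_j^*L_l=\mathbf 1_{j=l},\qquad b_jL_j-L_jb_j=\rho_j\Pi.\tag{7}$$

*Let $F=1-\sum_jL_j(t_jb_j-t_j^2L_j)$. Then*

$$H+\tau\Pi=F^*F+\sum_j\frac{t_j^2}{1-t_j^2}(L_j^*F)^*(L_j^*F).\tag{8}$$

*Proof.* Dropping the index $j$ on the right, put

$$N_j=-t(Lb+bL^*)-t^3(bL+L^*b)+t^2(L^2+L^{*2}+b^2)+t^4.$$

The second relation in Eq. 7 gives $F^*F=1+\sum_jN_j$. It also gives $L_j^*F=L_j^*-t_jb_j+t_j^2L_j$, so $(L_j^*F)^*(L_j^*F)=L_jL_j^*+N_j$. The right side of Eq. 8 is therefore

$$1+\sum_j\frac{N_j+t_j^2L_jL_j^*}{1-t_j^2}.$$

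The third relation and its adjoint give $Lb+bL^*=ab-\rho\Pi$ and $bL+L^*b=ab+\rho\Pi$. Also $L^2+L^{*2}+LL^*=a^2-1$. Thus

$$N_j+t^2LL^*=t^2(a^2+b^2)-t(1+t^2)ab+(1-t^2)(t\rho\Pi-t^2),$$

which proves Eq. 8. ∎

The relations hold exactly in the Fock space model of free probability (25). Let $\mathcal E$ be a real Hilbert space spanned by two orthonormal families $(e_j)$ and $(f_j)$ with $\langle e_j,f_l\rangle=\rho_j\mathbf 1_{j=l}$. On $\mathbb R\Omega\oplus\bigoplus_{n\ge1}\mathcal E^{\otimes n}$, let $\ell(v)$ prepend $v$ to a tensor, and let $r(v)$ append it. Write $s(v)=\ell(v)+\ell(v)^*$, and let $\Pi$ project onto the unit vector $\Omega$. Then $\ell(v)$ commutes with $r(w)$, and

$$\ell(v)^*\ell(w)=r(v)^*r(w)=\langle v,w\rangle,\qquad r(w)^*\ell(v)-\ell(v)r(w)^*=\langle v,w\rangle\Pi.$$

Say that random symmetric matrices $(A_j,B_j)$ *have the semicircular limit* if, for every noncommutative polynomial $q$,

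$$p^{-1}\operatorname{tr}q(A,B)\to\langle\Omega,q(s(e),s(f))\Omega\rangle\quad\text{in probability}.$$

**Lemma 2.** *Let $\kappa>1$ and $t_j=\rho_j/\sqrt\kappa$. There is $c>0$, depending only on the $\rho_j$, such that $\min_{\|M\|_F=1}Q(M)\le-2c$ with high probability whenever $(A_j,B_j)$ have the semicircular limit.*

*Proof.* Take $L_j=\ell(e_j)$, $R_j=r(f_j)$, $a_j=s(e_j)$, and $b_j=R_j+R_j^*$. These satisfy Eq. 7. Put

$$J=\sum_jt_jL_jR_j,\qquad D=\sum_jt_jL_jR_j^*.$$

Because $\sum_jt_j^2=1$, the operator $J$ is an isometry, and it raises tensor length by two. We have $D\Omega=0$ and $DJ=\sum_jt_j^2L_j^2$, so $F=(1-D)(1-J)$.

For an integer $h$, let $\zeta=\sum_{i=0}^{h-1}(1-i/h)J^i\Omega$. Then

$$(1-J)\zeta=\Omega-\frac1h\sum_{i=1}^hJ^i\Omega,$$

and the subtracted vector has norm $h^{-1/2}$. Hence $F\zeta=\Omega+O(h^{-1/2})$ and $L_j^*F\zeta=O(h^{-1/2})$. Since $\Pi\zeta=\Omega$ and $\tau=\sqrt\kappa$, Eq. 8 gives

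$$\langle\zeta,H\zeta\rangle=1-\sqrt\kappa+O(h^{-1/2}).$$

Fix $h$ so that this is negative, and define $c$ by $\langle\zeta,H\zeta\rangle=-3c\|\zeta\|^2$.

The vector $s(v_1)\cdots s(v_n)\Omega$ equals $v_1\otimes\cdots\otimes v_n$ plus shorter tensors. By induction, $\zeta=q\Omega$ for some polynomial $q$ in the $s(e_j),s(f_j)$. Each $b_j$ commutes with every $s(v)$, and $b_j\Omega=s(f_j)\Omega$. So $b_jq\Omega=q\,s(f_j)\Omega$, which means that $b_j$ acts as right multiplication. For $M=q(A,B)$, the semicircular limit now gives $Q(M)/\|M\|_F^2\to-3c$ in probability. ∎

### S.3. The Identity for Sums of Independent Matrices

Let $\omega_1,\dots,\omega_N$ be independent. Consider a family of fixed size consisting of matrices $X=\sum_iX_i(\omega_i)$, with symmetric centered summands. Suppose that, for all members $X,Y$ and all deterministic $M$,

$$\|X_i\|\le\varepsilon,\qquad\operatorname{Var}\operatorname{tr}(XM)\le v\|M\|_F^2,\qquad\|\mathbb E[XY]-c_{XY}I\|\to0,\tag{9}$$

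where $(\varepsilon+v)\log p\to0$ and the $c_{XY}$ are constants.

Let $\mathcal H$ be the space of square-integrable $p\times p$ matrix functions of $\omega$, with inner product $\mathbb E\operatorname{tr}(f^\top g)$. Let $E_i$ integrate out $\omega_i$, and put $\Delta_i=1-E_i$. Write $f=\sum_Uf_U$ for the orthogonal Hoeffding decomposition. Here $f_U$ depends only on $\omega_U$, and $E_if_U=0$ for $i\in U$. Let $\mathcal H_m$ consist of the $f$ whose components have $|U|\le m$.

The symbols $X,X_i$ also denote left multiplication on $\mathcal H$, and $X^R,X_i^R$ denote right multiplication. Define

$$L_X=\sum_iX_iE_i,\qquad\Pi f=\frac{\operatorname{tr}f}{p}I.$$

Write $T\approx T'$ if, for every fixed $C$, we have $\langle g,(T-T')f\rangle\to0$ uniformly over unit vectors $f,g\in\mathcal H_{\lceil C\log p\rceil}$.

**Lemma 3.** *Let $\mathcal K_{XY}$ be the deterministic map $M\mapsto\mathbb E[XMY]$, applied pointwise on $\mathcal H$. Then*

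$$X\approx L_X+L_X^*,\qquad L_X^*L_Y\approx c_{XY},\qquad Y^RL_X-L_XY^R\approx\mathcal K_{XY},\qquad\Pi L_X\approx0.$$

*Proof.* Let $f,g\in\mathcal H_m$ be unit vectors. Since $\sum_i\|\Delta_if\|^2\le m$, any operators $T_i$ of norm at most $\eta$ satisfy

$$\Big|\Big\langle g,\sum_i\Delta_iT_i\Delta_if\Big\rangle\Big|\le\eta m.\tag{10}$$

Next let $Z_i(\omega_i)$ be centered random linear maps on matrices. The $U$ component of $\sum_iZ_iE_if$ is $\sum_{i\in U}Z_if_{U\setminus i}$, which vanishes unless $|U|\le m+1$. By Cauchy–Schwarz and independence,

$$\Big\|\sum_iZ_iE_if\Big\|^2\le(m+1)\Big\|\sum_i\mathbb EZ_i^*Z_i\Big\|.\tag{11}$$

*First relation.* Since $E_iX_iE_i=0$, we have $X-L_X-L_X^*=\sum_i\Delta_iX_i\Delta_i$. Apply Eq. 10.

*Second relation.* Expand $\langle L_Xg,L_Yf\rangle=\sum_{i,l}\langle X_iE_ig,Y_lE_lf\rangle$. The terms with $i=l$ sum to $\langle g,\sum_i\mathbb E[X_iY_i]E_if\rangle$. By Eq. 10, this is within $\varepsilon^2m$ of $\langle g,\mathbb E[XY]f\rangle$. By orthogonality of Hoeffding components, the other terms sum to

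$$\sum_U\ \sum_{i\ne l,\ i,l\notin U}\langle X_ig_{U\cup l},Y_lf_{U\cup i}\rangle.\tag{12}$$

Fix $U$ and $\omega_U$. Write $f_i=f_{U\cup i}$ and $g_l=g_{U\cup l}$, and define four-index arrays

$$\Phi_i(a,b,c,e)=E_i[X_i(a,b)f_i(c,e)],\qquad\Psi_l(a,b,c,e)=E_l[Y_l(a,c)g_l(b,e)].$$

Conditionally on $\omega_U$, the inner sum in Eq. 12 equals

$$\Big\langle\sum_i\Phi_i,\sum_l\Psi_l\Big\rangle-\sum_i\langle\Phi_i,\Psi_i\rangle.$$

The variance bound in Eq. 9 implies $\|\mathbb E[X\phi]\|_F^2\le v\,\mathbb E\phi^2$ for every scalar random variable $\phi$. Take $\phi=\sum_{i\in\mathcal I}f_i(c,e)$ for any set $\mathcal I$ disjoint from $U$, and sum over $c,e$. This yields

$$\Big\|\sum_{i\in\mathcal I}\Phi_i\Big\|_2^2\le v\sum_{i\in\mathcal I}E_i\|f_i\|_F^2,$$

and the same holds for $\Psi$ and $g$. Apply these bounds to the complement of $U$ and to singletons. The inner sum is then at most

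$$2v\Big(\sum_iE_i\|f_i\|_F^2\Big)^{1/2}\Big(\sum_lE_l\|g_l\|_F^2\Big)^{1/2}$$

in absolute value. Integrating over $\omega_U$, summing over $U$, and using Cauchy–Schwarz bounds Eq. 12 by $2vm$.

*Third relation.* For $l\ne i$, the operator $Y_l^R$ commutes with $X_iE_i$. Hence

$$Y^RL_X-L_XY^R=\sum_iX_iY_i^RE_i-\sum_iX_iE_iY_i^R.$$

Each term of the second sum is unchanged by multiplication by $\Delta_i$ on either side. By Eq. 10, that sum contributes at most $\varepsilon^2m$.

In the first sum, write $X_iY_i^R=\mathcal K_i+Z_i$, where $\mathcal K_i$ is the expectation. By Eq. 10, $\sum_i\mathcal K_iE_i$ is within $\varepsilon^2m$ of $\sum_i\mathcal K_i=\mathcal K_{XY}$. Moreover, $\|\sum_i\mathbb EZ_i^*Z_i\|\le\varepsilon^2\|\mathbb EX^2\|$, so $\sum_iZ_iE_i\approx0$ by Eq. 11.

*Fourth relation.* Apply Eq. 11 with $Z_i=\Pi X_i$, for which $\sum_i\mathbb E\|Z_iM\|_F^2\le v\|M\|_F^2/p$. ∎

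By the second relation, $L_X$ and $L_X^*$ have norm at most $\sqrt{c_{XX}}+o(1)$ on $\mathcal H_{\lceil C\log p\rceil}$. By the first, $X$ has norm at most $2\sqrt{c_{XX}}+o(1)$ there. Transposition gives the same bound for $X^R$. All these operators map $\mathcal H_m$ into $\mathcal H_{m+1}$. Consequently, the relations of Lemma 3 and their adjoints may be substituted into any fixed polynomial in these operators and $\Pi$.

**Lemma 4.** *Let $(A_j,B_j)$ satisfy Eq. 9, where $(c_{XY})$ is the Gram matrix of $(e_j,f_j)$. Suppose $\|\mathcal K_{A_jB_j}-\rho_j\Pi\|\to0$. Then:*

*a) For fixed $t_j\in[0,1)$ and $\eta>0$, the operator in Eq. 6 satisfies $H+\tau\Pi\succeq-\eta$ on $\mathbb R^{p\times p}$ with high probability.*

*b) The matrices have the semicircular limit.*

*Proof.* (*a*) Put $H_+=H+\tau\Pi$ and $m=\lceil C\log p\rceil$. By Lemma 3, Eq. 7 holds with $\approx$ in place of equality, and hence so does Eq. 8. For large $p$, the compression of $H_+$ to $\mathcal H_{2m}$ therefore has spectrum in $[-\eta/2,C_0]$, where $C_0$ does not depend on $C$.

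Multiplication by $H_+$ maps $\mathcal H_i$ into $\mathcal H_{i+2}$. For a deterministic unit matrix $M$, the vector $(C_0-H_+)^mM$ can thus be computed using the compression. Its norm in $\mathcal H$ is at most $(C_0+\eta/2)^m$. Summing over an orthonormal basis of $\mathbb R^{p\times p}$ gives

$$\mathbb E\operatorname{Tr}(C_0-H_+)^{2m}\le p^2(C_0+\eta/2)^{2m}.$$

By Markov's inequality,

$$\mathbb P\big(\lambda_{\min}(H_+)<-\eta\big)\le p^2\Big(\frac{C_0+\eta/2}{C_0+\eta}\Big)^{2m}.$$

This tends to zero when $C$ is large enough.

(*b*) Let $\Omega_p=I/\sqrt p$, so that $L_X^*\Omega_p=0$. Apply a word $w$ in the matrices to $\Omega_p$. Replace each $X$ by $L_X+L_X^*$, and cancel the adjoints using $L_X^*L_Y\approx c_{XY}$. This gives

$$w\Omega_p=\phi_w\Omega_p+\sum_XL_Xf_X+o(1)\quad\text{in }\mathcal H,$$

where the $f_X$ have bounded norm and degree. The same cancellations in Fock space show that $\phi_w=\langle\Omega,w(s(e),s(f))\Omega\rangle$. Applying $\Pi$ and using $\Pi L_X\approx0$ gives $p^{-1}\operatorname{tr}w\to\phi_w$ in $L^2$. ∎

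### S.4. Proofs of Theorems 1(i) and 2(i)

Take $W_u=I$. For a cell of size $n=n_u^z$, put $\Xi_{uz}=(n\delta)^{-1}\sum_i(\xi_i\xi_i^\top-I)$. By F1, F2, and A3, we have $\|\Xi_{uz}\|=O_P(1)$ and

$$\hat\Sigma_{uz}=I+\delta(G_z+\Xi_{uz})+O_P(\delta^2)$$

in operator norm. Contrasts annihilate the identity term, so

$$A_j=\sum_z\alpha_{jz}(G_z+\Xi_{Sz})+O_P(\delta),\qquad B_j=\sum_z\beta_{jz}(G_z+\Xi_{Tz})+O_P(\delta).\tag{13}$$

We check the hypotheses of Lemma 4 for the leading terms after truncation. The independent variables are the subjects' vectors $\xi$ and the vectors $(G_z(a,b))_{z\le d}$ for $a\le b$.

*Stratum effects.* Replace $(G_z(a,b))_z$ by zero if its length exceeds $\log p/\sqrt p$. With high probability nothing changes. The truncated matrices are centered and satisfy

$$\mathbb E[G_zMG_y]=(\Lambda_{zy}+o(1))\,\frac{(\operatorname{tr}M)I+M^\top}p.\tag{14}$$

They contribute $O(\log p/\sqrt p)$ to $\varepsilon$ and $O(1/p)$ to $v$.

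*Sampling noise.* Replace $\xi$ by zero if $|\xi|^2>Cp$, and recenter the summands of $\Xi_{uz}$. Since $n$ is polynomial in $p$, with high probability no subject is affected. Moments of order at most four change by exponentially small amounts. The summands now have norm $O(p/(n\delta))=O(\delta)$. By A2, they contribute $O(1/(n\delta^2))=O(1/p)$ to $v$.

Condition A2 also gives $|\operatorname{Cov}(|\xi|^2,\langle\xi,w\rangle^2)|\le K\sqrt p$ for unit vectors $w$. Hence

$$\mathbb E\,\Xi_{uz}^2=\frac{\mathbb E[|\xi|^2\xi\xi^\top]-I}{n\delta^2}=s_{uz}I+o(1),$$

and the same limit holds after truncation.

The noise matrices are independent of one another and of the $G_z$. Eqs. 2 and 14 therefore give the required Gram matrix, and also $\mathcal K_{A_jB_j}=\rho_j\Pi+o(1)$. The errors from Eq. 13 and from truncation are $o_P(1)$ in operator norm, and all the matrices have norm $O_P(1)$. Both conclusions of Lemma 4 thus hold for the matrices in Eq. 4.

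By Lemma 2, $\hat\lambda\le-2c$ with high probability. Lemma 4(*a*) with $\eta=c$ then gives

$$\sqrt\kappa\,\frac{(\operatorname{tr}\hat M)^2}p=\tau\|\Pi\hat M\|_F^2\ge-c-Q(\hat M)\ge c.$$

Since $\bar\Sigma_u=I+o_P(1)$, we have $\|\hat W/\sqrt p-\hat M\|_F=o_P(1)$. Theorem 1(*i*) follows with $c_0=\frac12(c/\sqrt\kappa)^{1/2}$.

Under $H_A$, the same verification applies with all cross-correlations equal to zero and the $t_j$ unchanged. Then $\tau=0$, and Lemma 4(*a*) gives $\hat\lambda\ge-c/2$ with high probability. This proves Theorem 2(*i*). ∎

### S.5. Proof of Theorem 3

The matrices $\tilde G_j=\sum_z\gamma_{jz}G_z$, $j=1,2$, are independent GOE matrices. Truncate as in S.4, and apply Lemma 4(*a*) with $A_j=B_j=\tilde G_j$, $\rho_j=1$, and $t_j=4/5$. For commuting self-adjoint $a,b$,

$$t^2(a^2+b^2)-t(1+t^2)ab=t^2(a-b)^2-t(1-t)^2ab\preceq\tfrac14t(1+t)^2(a-b)^2.$$

Since $1-\sum_jt_j^2=-7/25$, there is an absolute constant $g>0$ such that, with high probability,

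$$\sum_j\|\tilde G_jM-M\tilde G_j\|_F^2\ge4g^2\|M\|_F^2\quad\text{whenever }\operatorname{tr}M=0.$$

Take $W_u=I$. Let $A_j^{\rm pop}$ be given by Eq. 4 with population covariances; it is the same at both sites. By F1, $A_j^{\rm pop}=\tilde G_j+O(\delta)$ with high probability. The map $\mathcal DM=(A_j^{\rm pop}M-MA_j^{\rm pop})_{j=1,2}$ annihilates $I$. For small $\delta_0$, it therefore satisfies $\|\mathcal DM\|_F\ge g\|(1-\Pi)M\|_F$.

Put $\theta=\sqrt{p/n}/\delta$. By F2, the empirical map $\hat{\mathcal D}M=(A_jM-MB_j)_j$ is within $C_1\theta$ of $\mathcal D$. Comparing the minimizer with $I/\sqrt p$ gives $\|\hat{\mathcal D}\hat M\|_F\le C_1\theta$. Hence $\|(1-\Pi)\hat M\|_F\le2C_1\theta/g$, and $\hat M=\pm I/\sqrt p+O(\theta)$ in Frobenius norm.

Finally, the matrices $\bar\Sigma_u^{\pm1/2}$ are bounded, and $\bar\Sigma_S^{1/2}\bar\Sigma_T^{-1/2}=I+O(\sqrt{p/n})$. The same estimate thus holds for $\hat W/\sqrt p$. ∎

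### S.6. A Gaussian Matrix Experiment

Let $(A_j,B_j)$, $j\le d$, be independent pairs of jointly Gaussian GOE matrices with entrywise correlations $r_j$. Let $O$ be an independent Haar orthogonal matrix. Under $\mathbb Q$, one observes $(A_j,OB_jO^\top)_j$. Under $\mathbb Q_0$, one observes $2d$ independent GOE matrices.

**Lemma 5.** *Suppose $\sum_jr_j^2\le\kappa'<1$, and put $Z=\exp(\kappa'/(1-\kappa')^2)$. The likelihood ratio of the observations has second moment at most $Z$ under $\mathbb Q_0$. Every possibly randomized estimator with $\|\hat M\|_F\le1$ satisfies*

$$\mathbb Q\big(|\langle\hat M,O\rangle|\ge\epsilon\sqrt p\big)\le Z^{1/2}\,2^{-\lfloor(1-\kappa')\epsilon^4p^2/8\rfloor}.$$

*Proof.* Let $\mathcal L_O$ be the likelihood ratio given $O$. For $a\in\mathbb Z_{\ge0}^d$, let $\mathcal B_a$ be an orthonormal basis of the Hermite polynomials of degree $a_j$ in the $j$th matrix. At the observations $(A,B')$, Mehler's formula reads

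$$\mathcal L_O=\sum_ar^a\sum_{h\in\mathcal B_a}h(A)\,h(O^\top B'O).$$

The span of $\mathcal B_a$ is the representation $\mathcal V_a=\bigotimes_j\operatorname{Sym}^{a_j}(\operatorname{Sym}^2\mathbb R^p)$ of the orthogonal group. If $\chi_a$ is its character, then

$$\mathbb E_0[\mathcal L_O\mathcal L_{O'}]=\sum_ar^{2a}\chi_a(O^\top O').$$

The series converges uniformly for fixed $p$. The Haar integral of a character is the dimension of the invariant subspace, so

$$I_m:=\iint\mathbb E_0[\mathcal L_O\mathcal L_{O'}]\langle O,O'\rangle^{2m}\,dO\,dO'=\sum_ar^{2a}\dim\big(\mathcal V_a\otimes(\mathbb R^p)^{\otimes2m}\big)^{O(p)}.$$

By the first fundamental theorem of invariant theory (26), invariant tensors of even order are spanned by complete pairings of their indices. View each factor $\operatorname{Sym}^2\mathbb R^p$ as a link with two ends and a label $j$. A pairing arranges the links into cycles and into $m$ paths joining the $2m$ remaining indices. After symmetrization, its tensor is determined by three pieces of data:

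- the pairing of those $2m$ indices;
- a possibly empty word of labels on each path;
- a multiset of nonempty words, one for each cycle.

Give label $j$ the weight $r_j^2$, and give a word $w$ the product $x_w$ of the weights of its letters. Words of length $\ell$ have total weight at most $\kappa'^{\,\ell}$. Each path therefore contributes at most $(1-\kappa')^{-1}$. The cycles contribute at most

$$\prod_{w\ne\emptyset}(1-x_w)^{-1}\le\exp\Big(\sum_{w\neq\emptyset}\frac{x_w}{1-\kappa'}\Big)\le Z.$$

Hence $I_m\le Z\,(2m-1)!!\,(1-\kappa')^{-m}$. The case $m=0$ is the first claim.

For $m\ge1$, Cauchy–Schwarz gives

$$\mathbb E_{\mathbb Q}\langle\hat M,O\rangle^{2m}=\mathbb E_0\Big\langle\hat M^{\otimes2m},\int\mathcal L_O\,O^{\otimes2m}dO\Big\rangle\le I_m^{1/2}.$$

By Markov's inequality, the probability in the statement is at most

$$Z^{1/2}\Big(\frac{2m}{(1-\kappa')\epsilon^4p^2}\Big)^{m/2}.$$

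Take $m=\lfloor(1-\kappa')\epsilon^4p^2/8\rfloor$. If this is zero, the claim is trivial. ∎

### S.7. Proofs of Theorems 1(ii) and 2(ii)

**The Prior.** Take GOE matrices $C_S,C_T$ and a Haar orthogonal matrix $O$, independent of each other and of everything else. Set $c_u=0$ and

$$W_S=e^{\delta\sigma C_S/2},\qquad W_T=Oe^{\delta\sigma C_T/2}.$$

Let $\Lambda_{u,\sigma}=\Lambda_u+\sigma^2\mathbf 1\mathbf 1^\top$. As $\sigma\to\infty$, its inverse tends to $\Gamma^\top(\Gamma\Lambda_u\Gamma^\top)^{-1}\Gamma$. Thus

$$\kappa_\sigma:=\operatorname{tr}\big(\Lambda_{S,\sigma}^{-1}\Lambda\Lambda_{T,\sigma}^{-1}\Lambda\big)\to\kappa.$$

Fix $\sigma$ and $\kappa'$ with $\kappa_\sigma<\kappa'<1$.

**Comparison of Experiments.** For Gaussian data, the cell means and cell covariances are sufficient. Any procedure is therefore a randomized function of them, and we extend it arbitrarily to indefinite matrices. These statistics are independent given $(G,C_S,C_T,O)$.

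Consider one cell before the rotation $O$ is applied. Its population covariance is

$$\Sigma=e^{\delta\sigma C_u/2}e^{\delta G_z}e^{\delta\sigma C_u/2}.$$

Put $\nu=n_u^z-1$ and $N=\delta(G_z+\sigma C_u)$. The sample covariance $V$ has density proportional to

$$(\det V)^{(\nu-p-1)/2}\exp\big(-\nu\operatorname{tr}(\Sigma^{-1}V)/2\big).$$

Compare it with the surrogate $I+N+\sqrt{p/\nu}\,G''$, where $G''$ is a fresh GOE matrix. The surrogate density is proportional to $\exp(-\nu\|V-I-N\|_F^2/4)$.

For an isotropic Gaussian law $\gamma$ of variance $2/\nu$, the logarithmic Sobolev inequality (27) states that

$$\operatorname{KL}(\pi\|\gamma)\le\nu^{-1}\,\mathbb E_\pi\|\nabla\log(d\pi/d\gamma)\|_F^2.$$

It applies here because the Wishart density vanishes to high order at the boundary of the positive cone. Computing the gradient bounds the conditional divergence by

$$\frac\nu4\,\mathbb E\Big\|V^{-1}(V-I)^2-\frac{p+1}\nu V^{-1}-(\Sigma^{-1}-I+N)\Big\|_F^2.$$

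After averaging over the prior, F1 and F3 show that each of the three matrices has operator norm $O(\delta^2)$ in $L^2$. The average divergence is therefore $O(\nu p\delta^4)=O(p^2\delta^2)$.

Replace each cell mean by an independent $\mathcal N(0,I)$ vector. By the formula for Gaussian divergences and A3, this costs $O(p\log p)$ on average.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $O$ and the statistics in the true and surrogate experiments. The chain rule and data processing give

$$\operatorname{KL}(\mathbb P\|\mathbb Q)=O(p^2\delta^2+p\log p)=o(p^2).\tag{15}$$

In the surrogate, subtract $I$ from each matrix and divide by $\delta$. Before rotation, the results are linear combinations of independent GOE matrices. Their covariance across strata is $\Lambda_{u,\sigma}+o(1)$ at site $u$, and their cross-covariance is $\Lambda$. Passing to canonical variates gives the experiment of Lemma 5, with $\sum_jr_j^2=\kappa_\sigma+o(1)\le\kappa'$. The surrogate means are independent noise.

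**Estimation.** Put $\hat M=\hat W^\top/\|\hat W\|_F$, or $\hat M=0$ if $\hat W=0$. Since $e^{\delta\sigma C_u/2}=I+o_P(1)$,

$$\operatorname{ov}(\hat W)=\frac{|\langle\hat M,O\rangle|}{\sqrt p}+o_P(1).$$

Let $\mathcal A=\{|\langle\hat M,O\rangle|\ge\epsilon\sqrt p\}$. By Lemma 5, $\log(1/\mathbb Q(\mathcal A))$ is at least a positive multiple of $p^2$ for large $p$. The entropy inequality and Eq. 15 yield

$$\mathbb P(\mathcal A)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\to0.$$

This proves Theorem 1(*ii*).

**Testing.** When all $\mu_z=0$, use $\mathcal N(0,I/n_u^z)$ for the surrogate means. Their cost falls to $O(p\delta^2)$, so the total divergence is $O(p^2\delta^2)$, which tends to zero when $p\delta\to0$. The same comparison holds under $H_A$, whose surrogate is $\mathbb Q_0$. By Pinsker's inequality, the error probabilities of any test, averaged over the prior, differ by $o(1)$ between the true and surrogate experiments.

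For any acceptance event $\mathcal A$, Lemma 5 and Cauchy–Schwarz give $\mathbb Q(\mathcal A)\le(Z\,\mathbb Q_0(\mathcal A))^{1/2}$. A test whose acceptance probability vanishes under $H_A$ therefore also has vanishing acceptance probability under $H_0$. This proves Theorem 2(*ii*). ∎
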